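# Operational-to-Axiomatic Soundness of CoreIVL without Histories

Claude

*Autonomous unpublished manuscript*

**Abstract.** CoreIVL is an intermediate verification language for separation logic, introduced by Dardinier, Sammler, Parthasarathy, Summers, and Müller. Its central theorem turns successful executions, which mix angelic and demonic choice, into a derivation in an axiomatic semantics. The published proof labels each execution with its past states and maintains a function that resolves angelic choices from these labels.

We give a proof that needs neither the labels nor the function. It works with a plain set of transitions and handles sequential composition by collecting premises. It covers every IDF algebra and yields the same exact postconditions as the original. Custom statements must meet obligations equivalent to those of the original induction. We take well-typedness to include that an expression defined in the stable part of a state has the same value in the whole state. If this condition is dropped, the theorem is false.

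## 1 Introduction

A translational verifier compiles a program and its specification into an intermediate verification language (IVL) and passes the result to a back-end. Dardinier et al. [3] justify this design for separation logic with a generic language, CoreIVL, that has two semantics. Back-ends are proved sound against the operational one, and proofs about source programs are extracted from the axiomatic one. The link between them is *operational-to-axiomatic soundness* [3, Thm. 2].

**Challenge: Merging angelic choices.** An operational derivation starts from one state, while an axiomatic derivation treats a set of states at once. A soundness proof must therefore merge many executions. Two of them may reach the same intermediate state and then make different angelic choices.

**Prior work.** The proof in [3, §3.3] keeps such executions apart. Its induction hypothesis ranges over a set of pairs, each holding a list of past states and a current state, and over a function that assigns an outcome to each pair. At a sequential composition, it must select a decomposition of each execution, extend the lists, and build new functions over them. The paper explains the lists by showing that a function of the current state alone does not support the induction. The full argument is mechanized in Isabelle/HOL. We know of no other proof of the theorem.

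**This work.** The obstacle comes from asking for a *function*. No axiomatic rule needs a state to have a unique outcome. We therefore state the induction hypothesis for an arbitrary set of transitions. Executions that meet need not be told apart, and sequential composition reduces to three equalities that can be read off its operational rule.

**Contributions and outline.** Our results concern well-typed statements with compatible custom statements, as defined in §3.3.

- We prove soundness by one structural induction, with no histories and no selection of derivations. All cases are written out (§4.1).
- We include the routine converse, so that the equivalence of the two semantics is self-contained (§4.2).
- We show that our induction hypothesis is equivalent to the history-based one, so no strength is lost (§4.3).

We explain the idea in §2, give the definitions in §3, and discuss related work in §5. We use no result of [3] in our proofs. They have not been mechanized, and our comparisons refer to the printed paper.

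## 2 Key Ideas

### 2.1 The Soundness Theorem

The operational judgment $\langle C,\omega\rangle\to S$ relates a statement and a state to an *outcome* $S$, which is a set of states. The demon picks an element of $S$, and the angel picks among the derivable outcomes. The axiomatic judgment $\vdash[P]\,C\,[Q]$ relates sets of states. We fix a type context $\Delta$ and omit it from both.

Executions start in *stable* states, which intuitively hold no information about memory they do not own. Every state $\omega$ has a stable part $\lfloor\omega\rfloor$, written $\mathsf{stabilize}(\omega)$ in [3].

**Definition 1.** A *run* of $C$ is a pair $(\omega,S)$ such that $\omega$ is stable and $\langle C,\omega\rangle\to S$. The statement $C$ is *valid* if it has a run from every stable state.

**Theorem 2 (Soundness).** *Let $C$ be well-typed, with compatible custom statements (§3.3). If $C$ is valid, then $\vdash[\top]\,C\,[B]$ for some $B$.*

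### 2.2 Sets of Runs

For a set $G$ of runs and a set $X$ of states, define

$$
\mathsf{pre}\,G=\{\omega\mid(\omega,S)\in G\},\qquad
\mathsf{post}\,G=\bigcup_{(\omega,S)\in G}S,\qquad
\langle\!\langle X\rangle\!\rangle=\{\omega\mid\lfloor\omega\rfloor\in X\}.
$$

Our induction hypothesis is that every set $G$ of runs of $C$ satisfies

$$
\vdash[\langle\!\langle\mathsf{pre}\,G\rangle\!\rangle]\;C\;[\langle\!\langle\mathsf{post}\,G\rangle\!\rangle].\tag{$*$}
$$

Theorem 2 is the case where $G$ contains all runs.

**Example.** The following instance of the obstacle in [3] uses an assertion from that paper. Let $C$ be

$$x:=0;\ \mathsf{exhale}\ \mathsf{acc}(a.v)\lor\mathsf{acc}(b.v).$$

Let $\omega_0$ and $\omega_1$ own both locations and differ only in that $x$ is $0$ and $1$, respectively. The assignment takes both to $\omega_0$. Suppose the first execution then gives up $a.v$ and ends in $\omega_{-a}$, while the second gives up $b.v$ and ends in $\omega_{-b}$. Collecting the premises of the two executions gives

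$$
G_1=\{(\omega_0,\{\omega_0\}),\ (\omega_1,\{\omega_0\})\},\qquad
G_2=\{(\omega_0,\{\omega_{-a}\}),\ (\omega_0,\{\omega_{-b}\})\}.
$$

The set $G_2$ is not a function, but $(*)$ applies to it all the same. Since $\mathsf{post}\,G_1=\mathsf{pre}\,G_2$, the two triples compose.

## 3 Semantics

This section recalls the definitions of [3, §3] and states our assumptions.

### 3.1 States and Assertions

Resources form an *IDF algebra*, a structure that covers both separation logic and implicit dynamic frames. It has a partial addition $\oplus$, a core $\lvert\cdot\rvert$, a predicate *stable*, and the map $\lfloor\cdot\rfloor$. We need only the following axioms.

- **(A1)** $\oplus$ is commutative and associative. In each law, one side is defined iff the other is.
- **(A2)** $\lfloor a\rfloor$ is stable, and $\lfloor a\rfloor=a$ if $a$ is stable.
- **(A3)** If $a\oplus b$ is defined, then $\lfloor a\oplus b\rfloor=\lfloor a\rfloor\oplus\lfloor b\rfloor$.
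- **(A4)** $a=\lfloor a\rfloor\oplus\lvert a\rvert$.
- **(A5)** If $a=b\oplus\lfloor\lvert c\rvert\rfloor$, then $a=b$.
- **(A6)** $a=a\oplus\lvert a\rvert$. This axiom is used only for completeness.

A *state* is a pair $(\sigma,h)$ of a store and a resource. As in [3], only well-typed states are considered, so $\sigma$ gives each declared variable $x$ a value in $\Delta(x)$. Two states can be added only if their stores are equal. All operations keep the store and act on the resource, and a state is stable iff its resource is. Hence (A1)–(A6) hold for states. We use (A1) silently. By (A3) and (A5),

$$
\lfloor a\oplus\lvert c\rvert\rfloor=\lfloor a\rfloor\quad\text{whenever } a\oplus\lvert c\rvert\text{ is defined.}\tag{1}
$$

An *assertion* is a set of states, $\top$ is the set of all states, and $P*A$ is the set of defined sums $p\oplus a$ with $p\in P$ and $a\in A$. An assertion $P$ is *self-framing* if $P=\langle\!\langle P\rangle\!\rangle$. A state $\omega$ *frames* $A$ if $\{\omega\}*A$ is self-framing, and $P$ *frames* $A$ if each stable state in $P$ does.

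By (A2), every set $\langle\!\langle X\rangle\!\rangle$ is self-framing, and a stable state lies in $\langle\!\langle X\rangle\!\rangle$ iff it lies in $X$. Also, $\langle\!\langle\cdot\rangle\!\rangle$ commutes with unions.

### 3.2 Operational and Axiomatic Rules

An *expression* is a partial function from states to values. We write $P\land b$ and $P\land\neg b$ for the states of $P$ in which $b$ is true and false, respectively.

To treat both kinds of variable update together, put $V(\omega)=\Delta(x)$ for $\mathsf{havoc}\ x$, and $V(\omega)=\{e(\omega)\}$ for $x:=e$. Let

$$
U(P)=\{(\sigma[x\mapsto v],h)\mid(\sigma,h)\in P,\ v\in V(\sigma,h)\}.
$$

This is the set denoted in [3] by $\exists x\in\Delta(x).\,P$ for havoc, and by $\exists v.\,P[v/x]\land x=e[v/x]$ for assignment.

The table gives the rules. Every axiomatic rule in it, except that for sequential composition, also requires $P$ to be self-framing. There is no rule of consequence.

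| $C$ | $\langle C,\omega\rangle\to S$ holds when | $\vdash[P]\,C\,[Q]$ holds when |
|---|---|---|
| $\mathsf{skip}$ | $S=\{\omega\}$ | $Q=P$ |
| $\mathsf{havoc}\ x$ | $S=U(\{\omega\})$ | $Q=U(P)$ |
| $x:=e$ | $e(\omega)$ is defined and in $\Delta(x)$, and $S=U(\{\omega\})$ | $e$ is defined on $P$, and $Q=U(P)$ |
| $\mathsf{inhale}\ A$ | $\omega$ frames $A$, and $S$ is the set of stable states in $\{\omega\}*A$ | $P$ frames $A$, and $Q=P*A$ |
| $\mathsf{exhale}\ A$ | $\omega=\omega'\oplus a$ with $\omega'$ stable and $a\in A$, and $S=\{\omega'\}$ | $P\subseteq Q*A$, and $Q$ is self-framing |
| $\mathsf{if}\ b\ C_1\ \mathsf{else}\ C_2$ | $b(\omega)$ is true and $\langle C_1,\omega\rangle\to S$, or $b(\omega)$ is false and $\langle C_2,\omega\rangle\to S$ | $b$ is defined on $P$, $\vdash[P\land b]\,C_1\,[Q_1]$, $\vdash[P\land\neg b]\,C_2\,[Q_2]$, and $Q=Q_1\cup Q_2$ |
| $C_1;C_2$ | $\langle C_1,\omega\rangle\to S_1$, $\langle C_2,\omega_1\rangle\to\mathcal S(\omega_1)$ for all $\omega_1\in S_1$, and $S=\bigcup_{\omega_1\in S_1}\mathcal S(\omega_1)$ | $\vdash[P]\,C_1\,[R]$ and $\vdash[R]\,C_2\,[Q]$ for some $R$ |

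The axiomatic inhale rule in [3] is printed with the premise $\mathsf{frames}(A,P)$. We read it as "$P$ frames $A$", matching the operational rule. Soundness also holds for the literal reading, because that premise is automatic for self-framing $P$. Indeed, let $a$ be stable and $p\in P$. If $\omega=a\oplus p$, then $\lfloor\omega\rfloor=a\oplus\lfloor p\rfloor$. If $\lfloor\omega\rfloor=a\oplus p$, then $\omega=a\oplus(p\oplus\lvert\omega\rvert)$, where $p\oplus\lvert\omega\rvert\in P$ by (1). So $\{a\}*P$ is self-framing.

### 3.3 Well-Typed and Custom Statements

**Typing.** The paper [3] defers the details of typing to its mechanization. We call a statement *well-typed* if its updated variables are declared, its assigned values have the declared types, its guards are Boolean, and each of its expressions $e$ satisfies

$$
e(\lfloor\omega\rfloor)\text{ is defined}\ \Longrightarrow\ e(\omega)=e(\lfloor\omega\rfloor).\tag{E}
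$$

We place no condition on the assertions that are inhaled or exhaled.

Condition (E) is vacuous in ordinary separation logic, where all states are stable. In the heap model of [3], $\lfloor\cdot\rfloor$ only erases the values of unowned locations. There (E) holds for all expressions built from variables, field reads, and operators.

The condition is not displayed in [3], but the theorem fails if it is dropped. In that heap model, let $b$ be true in stable states and false in all others. Then $\mathsf{if}\ b\ \mathsf{skip}\ \mathsf{else}\ \mathsf{skip}$ is valid. It has no derivation from $\top$, because $\top\land b$ is not self-framing.

**Custom statements.** An instantiation of CoreIVL may add atomic statements with rules of its own. It must then prove that these rules preserve stability and are sound and complete [3, §3.4]. We call a custom statement *compatible* if

- **(C1)** the outcomes of its runs contain only stable states, and
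- **(C2)** it satisfies $(*)$ for every set of its runs.

Condition (C2) is equivalent to the base case that the induction in [3] needs for a custom statement (§4.3).

Property (C1) extends to all statements by induction. The inhale and exhale rules impose it, skip and variable updates keep the resource, and compound statements inherit it from their parts.

## 4 Equivalence of the Two Semantics

### 4.1 Soundness

**Lemma 3.** *Let $C$ be well-typed, with compatible custom statements. Then $(*)$ holds for every set $G$ of runs of $C$.*

*Proof.* We use induction on $C$, for all $G$ at once. Put

$$X=\mathsf{pre}\,G,\qquad Y=\mathsf{post}\,G,\qquad P=\langle\!\langle X\rangle\!\rangle,\qquad Q=\langle\!\langle Y\rangle\!\rangle.$$

Both $P$ and $Q$ are self-framing, which settles those side conditions in every case.

**Sequential composition.** Consider all instances of the operational rule whose premises hold and whose conclusion is in $G$. Collect their premises $(\omega,S_1)$ for $C_1$ in a set $G_1$. Collect their premises $(\omega_1,\mathcal S(\omega_1))$ for $C_2$ in a set $G_2$. These are sets of runs, since each $S_1$ contains only stable states.

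Every run in $G$ concludes some instance. In each instance, the premise for $C_1$ starts where the conclusion starts. The premises for $C_2$ start exactly at the states of $S_1$, and their outcomes together form the outcome of the conclusion. Hence

$$
\mathsf{pre}\,G_1=X,\qquad \mathsf{post}\,G_1=\mathsf{pre}\,G_2,\qquad \mathsf{post}\,G_2=Y.
$$

With $R=\langle\!\langle\mathsf{post}\,G_1\rangle\!\rangle$, the induction hypotheses give $\vdash[P]\,C_1\,[R]$ and $\vdash[R]\,C_2\,[Q]$.

**Conditional.** The guard $b$ is defined on $X$. By (E), it is defined on $P$, with $b(p)=b(\lfloor p\rfloor)$ for all $p\in P$. Split $G$ into $G_1$ and $G_2$ according to whether $b$ is true or false in the initial state. Then $G_i$ is a set of runs of $C_i$, and

$$
P\land b=\langle\!\langle\mathsf{pre}\,G_1\rangle\!\rangle,\qquad
P\land\neg b=\langle\!\langle\mathsf{pre}\,G_2\rangle\!\rangle,\qquad
Q=\langle\!\langle\mathsf{post}\,G_1\rangle\!\rangle\cup\langle\!\langle\mathsf{post}\,G_2\rangle\!\rangle.
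$$

The induction hypotheses supply the two remaining premises.

**Exhale.** Let $p\in P$. Some run in $G$ starts at $\lfloor p\rfloor$, so $\lfloor p\rfloor=\omega'\oplus a$ with $a\in A$ and a stable $\omega'\in Y$. By (A4), $p=(\omega'\oplus\lvert p\rvert)\oplus a$. By (1), $\omega'\oplus\lvert p\rvert\in Q$. Thus $P\subseteq Q*A$.

**Inhale.** The stable states of $P$ are the states of $X$. Each of them frames $A$, so $P$ frames $A$. Moreover, $X*A$ is a union of self-framing assertions and is therefore self-framing. Its stable states form $Y$, so $Q=X*A$.

It remains to show $Q=P*A$. One inclusion follows from $X\subseteq P$. For the other, take a defined sum $p\oplus a$ with $p\in P$ and $a\in A$. By (A4), it equals $(\lfloor p\rfloor\oplus a)\oplus\lvert p\rvert$. By (1), it has the same stable part as $\lfloor p\rfloor\oplus a\in X*A=Q$. Hence it lies in $Q$.

**Havoc and assignment.** Here $Y=U(X)$. For an assignment, $e$ is defined on $X$, and hence on $P$ by (E). In both cases $V(p)=V(\lfloor p\rfloor)$ for all $p\in P$. Since $\lfloor\cdot\rfloor$ keeps the store,

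$$
Q=\{(\sigma[x\mapsto v],h)\mid(\sigma,\lfloor h\rfloor)\in X,\ v\in V(\sigma,\lfloor h\rfloor)\}=U(P).
$$

**Skip and custom statements.** For skip, $X=Y$. For a custom statement, the claim is (C2). ∎

*Proof of Theorem 2.* Let $G$ be the set of all runs of $C$. By validity, $\mathsf{pre}\,G$ contains every stable state, so $\langle\!\langle\mathsf{pre}\,G\rangle\!\rangle=\top$. Apply Lemma 3 and take $B=\langle\!\langle\mathsf{post}\,G\rangle\!\rangle$. ∎

### 4.2 Completeness

The converse is Theorem 5 of [3]. It involves no histories there either, and we claim no simplification for it.

**Theorem 4 (Completeness).** *Let $C$ be well-typed. If $\vdash[P]\,C\,[Q]$ and $\omega\in P$ is stable, then $C$ has a run $(\omega,S)$ with $S\subseteq Q$, provided that the custom statements in $C$ have this property and satisfy (C1).*

*Proof.* We use induction on $C$. For skip, havoc, assignment, and inhale, the axiomatic premises and well-typedness imply the operational premises at $\omega$. The table then shows that the unique outcome lies in $Q$.

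For a conditional, $b(\omega)$ is defined, and we apply the induction hypothesis to the branch it selects.

For $C_1;C_2$ with intermediate assertion $R$, the induction hypothesis gives a run $(\omega,S_1)$ of $C_1$ with $S_1\subseteq R$. Each $\omega_1\in S_1$ is stable, so we can choose a run $(\omega_1,\mathcal S(\omega_1))$ of $C_2$ with $\mathcal S(\omega_1)\subseteq Q$. The operational rule combines these runs.

For exhale, write $\omega=q\oplus a$ with $q\in Q$ and $a\in A$. By (A6), $\omega=\omega\oplus\lvert a\rvert$. By stability and (A3), $\omega=\lfloor q\rfloor\oplus\lfloor a\rfloor$. Together with (A4), this gives

$$
\omega=\lfloor q\rfloor\oplus\lfloor a\rfloor\oplus\lvert a\rvert=\lfloor q\rfloor\oplus a.
$$

So $\{\lfloor q\rfloor\}$ is an outcome. It is contained in $Q$ because $Q$ is self-framing. ∎

### 4.3 Recovering the History-Based Lemma

This subsection is not needed for Theorem 2. It confirms that we obtain the stronger Lemma 2 of [3] and ask no more of custom statements.

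That lemma asserts the following property **(H)** of a statement $C$. Let $\Omega$ be a set of pairs $(l,\omega)$, where $l$ is a list of states. Let $\mathcal S$ be a function such that $(\omega,\mathcal S(l,\omega))$ is a run of $C$ for each $(l,\omega)\in\Omega$. Then

$$
\vdash\big[\langle\!\langle\{\omega\mid(l,\omega)\in\Omega\}\rangle\!\rangle\big]\;C\;\big[\langle\!\langle\textstyle\bigcup_{(l,\omega)\in\Omega}\mathcal S(l,\omega)\rangle\!\rangle\big].
$$

**Proposition 5.** *A statement satisfies (H) iff it satisfies $(*)$ for every set of its runs.*

*Proof.* To obtain (H), apply $(*)$ to $G=\{(\omega,\mathcal S(l,\omega))\mid(l,\omega)\in\Omega\}$.

Conversely, let $G$ be a set of runs. For each $\omega\in\mathsf{pre}\,G$, choose $(\omega,S)\in G$, add $([\,],\omega)$ to $\Omega$, and let $\mathcal S$ map it to $S$. For each $\omega'\in\mathsf{post}\,G$, choose $(\omega,S)\in G$ with $\omega'\in S$, add $([\omega'],\omega)$ to $\Omega$, and let $\mathcal S$ map it to $S$. The added pairs are distinct, so $\mathcal S$ is well defined. The triple given by (H) is then $(*)$. ∎

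## 5 Related Work

**CoreIVL.** The language, its algebra, both semantics, the operator $\langle\!\langle\cdot\rangle\!\rangle$, and the two theorems are due to Dardinier et al. [3]. So is the plan of proving soundness by structural induction with stabilized pre- and postconditions. Our contribution is the induction hypothesis over sets of runs and the resulting proof. Condition (E) is a weak form of the usual requirement that expressions keep their values as a state grows, and we claim no novelty for it. Ling et al. [7] extend the framework to front-ends whose state model differs from that of the IVL. Their subject is the next step, from the IVL to a source logic.

**Multirelations.** The operational rule for $C_1;C_2$ is Peleg's composition of multirelations [9]. Furusawa et al. [4] study the associated lifting to sets of states, which picks one outcome per state. They explain the non-associativity of Peleg composition by the failure of this lifting to preserve composition, and they recover associativity for union-closed multirelations. The obstacle in §2.2 is an instance of that failure, and allowing several runs per state plays the role of union closure.

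Passing from $G$ to $\mathsf{pre}\,G$ and $\mathsf{post}\,G$ is also a known construction: it is the Egli–Milner lifting of a relation, followed by a union. That lifting underlies the weak distributive law of the powerset monad over itself [5, 6]. These works are the closest antecedents of our argument, although we use none of their results.

**Hoare logics with dual non-determinism.** Building Hoare derivations from semantically defined intermediate assertions goes back to Cook [2]. Back and von Wright [1] treat angelic and demonic choice with predicate transformers, and Mamouras [8] gives complete Hoare calculi for programs with both. CoreIVL differs in having no rule of consequence and in requiring self-framing assertions. This is why the cases of Lemma 3 other than exhale establish equalities between assertions.

## 6 Conclusion

Under the typing and compatibility conditions of §3.3, any set of runs of a CoreIVL statement yields an axiomatic derivation from its initial states to its final states, both taken up to stabilization. Soundness is the special case of the set of all runs. The proof does not record how a state was reached, and it retains the exact postconditions of the original. A natural next step is to carry it over to the Isabelle development of [3].

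## References

[1] R.-J. Back and J. von Wright. *Refinement Calculus: A Systematic Introduction.* Springer, 1998.

[2] S. A. Cook. Soundness and completeness of an axiom system for program verification. *SIAM J. Comput.* 7(1), 1978.

[3] T. Dardinier, M. Sammler, G. Parthasarathy, A. J. Summers, and P. Müller. Formal foundations for translational separation logic verifiers. *Proc. ACM Program. Lang.* 9(POPL), Article 20, 2025. Extended version: arXiv:2407.20002.

[4] H. Furusawa, Y. Kawahara, G. Struth, and N. Tsumagari. Kleisli, Parikh and Peleg compositions and liftings for multirelations. arXiv:1705.05650, 2017.

[5] R. Garner. The Vietoris monad and weak distributive laws. arXiv:1811.00214, 2018.

[6] A. Goy and D. Petrişan. Combining weak distributive laws: Application to up-to techniques. arXiv:2010.00811, 2020.

[7] H. Ling, T. Dardinier, E. Arlt, and P. Müller. Sound state encodings in translational separation logic verifiers (extended version). arXiv:2603.20001, 2026.

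[8] K. Mamouras. Synthesis of strategies using the Hoare logic of angelic and demonic nondeterminism. *Log. Methods Comput. Sci.* 12(3), 2016. arXiv:1606.09110.

[9] D. Peleg. Concurrent dynamic logic. *J. ACM* 34(2), 1987.
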